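# How Large Is a Local Efficient Set? Cardinality Bounds for Strongly Convex Bi-objective Problems on Integer Lattices

Claude

*Autonomous unpublished manuscript*

Local algorithms for bi-objective simulation optimization on integer lattices return a local efficient set, and they pay for each of its points. We ask how many points there are. Let two smooth, strongly convex objectives on $\mathbb Z^q$ have continuous minimizers at distance $m$. Fix $q\ge2$ and the condition number, and let $m$ grow. The global efficient set then has $O(m^{2-2^{1-q}})$ points, which is subquadratic in every dimension. This exponent is attained by two squared distances for which every local efficient set is that large. When the lattice is rotated and translated uniformly at random, the union and the intersection of all local efficient sets both have expected size $\Theta(m^{2q/(q+1)})$. Without randomization, every local efficient set approximates the Pareto set within additive error $O(m^{2/3})$. For unit neighborhoods and $q\ge4$, this exponent is sharp, and the worst-case size of a local efficient set has exponent between $(q-2)/3$ and $(q+3)/3$. For $q\ge8$, a local solution can therefore be polynomially larger than the global one.

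*Key words:* bi-objective integer optimization, local efficient set, epsilon-constraint method, geometry of numbers

## 1. Introduction

We study the size of the solution to an optimization problem with two objectives and integer decision variables. In simulation optimization, the objectives are expectations and the usual target is a local efficient set (LES). This is a mutually nondominated set of points that dominates all of its neighbors. The R-PεRLE algorithm of Cooper et al. (2018) finds such a set by solving ε-constraint problems and then crawling through neighborhoods. Its authors observe that, in the limit, each iteration solves one ε-constraint problem per member of the LES. They use only the finiteness of this set, so the magnitude of that cost is left open.

The magnitude is unclear even for their Test Problem A, a pair of convex quadratics on a grid. Suppose the two minimizers are $m$ lattice steps apart in dimension $q$. The continuous efficient set is a curve, which suggests about $m$ points. However, the number of points not dominated by a neighbor is typically of order $m^q$. We show that neither order is correct.

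The closest earlier result we know is due to Ondes and Hunter (2023). For convex quadratics, they prove that a discretization of dispersion $t$ moves the efficient set by $O(\sqrt t)$ in Hausdorff distance. On our scale, this confines the efficient points to a tube of radius $O(\sqrt m)$, which holds $O(m^{(q+1)/2})$ lattice points. Other related work includes (a) smoothed bounds on the number of Pareto optima, which require randomly perturbed objective coefficients (Brunsch and Röglin 2015, Beier et al. 2023); (b) algorithms that count Pareto optima of integer linear programs in fixed dimension (De Loera et al. 2009); and (c) the theory of Pareto local optimum sets in combinatorial optimization (Paquete et al. 2007). We know of no earlier sharp cardinality bound for strongly convex objectives, whether for global or local efficient sets.

### 1.1. Contributions

For smooth, strongly convex objectives on $\mathbb Z^q$, with dimension and condition number fixed, we prove the following.

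1. The global efficient set has $O(m^{2-2^{1-q}})$ points (Theorem 1). The exponents $3/2,\,7/4,\,15/8,\dots$ are sharp (Theorem 2) and improve on the tube bound for every $q\ge3$. A version of the bound holds under convex constraints and with one objective merely quasiconvex.

2. On a randomly placed lattice, the smallest and the largest LES both have expected size $\Theta(m^{2q/(q+1)})$ (Theorem 3). Cooper et al. (2018) notice that some locally efficient points belong to no LES. Here, in expected count, almost all of them do not.

3. Every LES has additive error $O(m^{2/3})$ and size $O(m^{(q+3)/3})$ (Theorem 4). For $q\ge4$, we construct an LES for unit neighborhoods with error $\Omega(m^{2/3})$ and size $\Omega(m^{(q-2)/3})$ (Theorem 5).

Two techniques are borrowed. Taking midpoints within a parity class is classical in integer programming (Bell 1977, Scarf 1977). The random lattice model, and its analysis through the flatness theorem, come from Bárány and Matoušek (2005) and Bárány (2007).

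### 1.2. Notation and Terminology

The Euclidean norm is $\|\cdot\|$, and $d(x,\mathcal S)$ is the distance from a point to a set. A function $f:\mathbb R^q\to\mathbb R$ is *$\kappa$-regular* if $f-\|\cdot\|^2/2$ is convex and $\nabla f$ is $\kappa$-Lipschitz. Every smooth, strongly convex objective becomes regular after scaling, and scaling does not affect dominance. If $z$ minimizes such an $f$, then
$$\tfrac12\|x-z\|^2\le f(x)-f(z)\le\tfrac\kappa2\|x-z\|^2,\qquad \|x-z\|\le\|\nabla f(x)\|\le\sqrt{2\kappa(f(x)-f(z))}.\tag{1}$$
The letters $c$ and $C$ denote positive constants that depend only on $q$ and $\kappa$ and may change between occurrences. "Large $m$" means $m\ge C$. We set $b:=\kappa\sqrt q/2$.

## 2. Problem Context: Efficient Sets on Integer Lattices

We minimize $g=(g_1,g_2)$ over $\mathcal X\subseteq\mathbb Z^q$. Our results concern the true objectives, so they apply however those objectives are estimated.

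### 2.1. Optimality Concepts

A point $x$ *weakly dominates* $y$ if $g_k(x)\le g_k(y)$ for $k=1,2$. It *dominates* $y$ if, in addition, one inequality is strict, and it *strictly dominates* $y$ if both are. The global efficient set $\mathcal E$ consists of the feasible points that no feasible point dominates.

**Definition 1** (Cooper et al. 2018). Let $a\ge1$. A nonempty set $\mathcal L\subseteq\mathcal X$ is an *$\mathcal N_a$-local weakly efficient set* if

- (W1) no member of $\mathcal L$ strictly dominates another, and
- (W2) each feasible point within distance $a$ of $\mathcal L$ is weakly dominated by a member.

It is an *$\mathcal N_a$-LES* if no member dominates another and each feasible nonmember within distance $a$ of $\mathcal L$ is dominated by a member.

The original definitions also require each member to be locally (weakly) efficient, which follows from these conditions. Let $\mathfrak W$ be the family of $\mathcal N_1$-local weakly efficient sets. It contains every $\mathcal N_a$-LES for every $a\ge1$. For coercive objectives, $\mathcal E$ is one of these.

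We measure accuracy by the additive indicator (Zitzler et al. 2003),
$$e_{\mathcal L}(y):=\min_{x\in\mathcal L}\max_k\{g_k(x)-g_k(y)\},\qquad e(\mathcal L):=\sup_{y\in\mathcal E}e_{\mathcal L}(y).$$

### 2.2. Assumptions and Problem Statement

**Assumption 1.** The feasible set is $\mathcal X=\mathcal C\cap\mathbb Z^q$ with $\mathcal C$ convex, $g_1$ is $\kappa$-regular, and $g_2$ is quasiconvex on $\mathcal C$.

**Assumption 2.** We have $q\ge2$ and $\mathcal X=\mathbb Z^q$. Both objectives are $\kappa$-regular, and their minimizers $z_1,z_2\in\mathbb R^q$ satisfy $m:=\|z_1-z_2\|\ge1$.

Assumption 2 implies Assumption 1. We seek the growth in $m$ of $|\mathcal E|$ and of $|\mathcal L|$ for $\mathcal L\in\mathfrak W$. Discretizing a fixed continuous problem with mesh $t$ and rescaling leaves $\kappa$ unchanged and makes $m$ proportional to $1/t$.

## 3. The Size of the Global Efficient Set

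All proofs appear in the appendices.

**Theorem 1.** *Under Assumption 1, if $g_1$ varies by at most $U$ over $\mathcal E$, then*
$$|\mathcal E|\le324\cdot16^q\kappa^3(1+U)^{1-2^{-q}}.$$
*In particular, $|\mathcal E|\le Cm^{2-2^{1-q}}$ under Assumption 2.*

The proof first shows that efficient points of equal parity differ in $g_1$ by at least a quarter of their squared distance. It then orders these points by $g_1$ and cuts them into runs lying in lattice hyperplanes. Each added dimension halves the gap between the exponent of $U$ and one.

The next result shows that accepting a local solution does not avoid this cost. Its objectives have the same form as those of Test Problem A.

**Theorem 2.** *For every $q\ge2$ there are $p\in\mathbb Z^q$, with $m=\|p\|$ arbitrarily large, for which the following holds. If $\mathcal X=\mathbb Z^q$, $g_1(x)=\|x\|^2/2$ and $g_2(x)=\|x-p\|^2/2$, then at least $8^{-q}m^{2-2^{1-q}}$ points belong to every $\mathcal L\in\mathfrak W$.*

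## 4. The Size of Local Efficient Sets

Assumption 2 holds throughout this section.

### 4.1. Preliminaries

For $\lambda\in[0,1]$, let $z(\lambda)$ minimize $\Phi_\lambda:=(1-\lambda)g_1+\lambda g_2$ over $\mathbb R^q$. These points form the continuous efficient curve $\Gamma$. At $z=z(\lambda)$, set $\xi:=\nabla g_1(z)-\nabla g_2(z)$ and $\nu:=\xi/\|\xi\|$.

**Lemma 1.**

(a) *We have $\nabla g_1(z)=\lambda\xi$, $\nabla g_2(z)=-(1-\lambda)\xi$ and $m\le\|\xi\|\le\kappa^2m$. The curve $\Gamma$ joins $z_1$ to $z_2$ and has length at most $\kappa^2m$.*

(b) *Each $x\in\mathbb R^q$ has an anchor $z=z(\lambda)$, Borel in $x$, such that with $r:=\|x-z\|$,*
$$\min_k\{g_k(x)-g_k(z)\}=\Phi_\lambda(x)-\Phi_\lambda(z)\in[r^2/2,\ \kappa r^2/2].$$
*The two differences $g_k(x)-g_k(z)$ are equal unless $\lambda\in\{0,1\}$.*

A local efficient set need not contain a path toward a given target. We can still follow the steps of such a path, moving to a weakly dominating member after each step. The next lemma bounds the error that accumulates.

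**Lemma 2.** *Let $\mathcal L\in\mathfrak W$, $z\in\Gamma$ and $y\in\mathbb Z^q$. Then*

(a) $d(z,\mathcal L)\le b$;

(b) $e_{\mathcal L}(y)\le C\|x-y\|(\|x-y\|+\|x-z\|)$ *for every* $x\in\mathcal L$;

(c) $e_{\mathcal L}(y)\le C(1+\|y-z\|^2)$.

Consequently, a member of $\mathcal L$ can be far from $\Gamma$ only where $\nu$ is close to a rational direction.

**Lemma 3.** *There is a constant $r_1$ with the following property. Let $x\in\mathcal L\in\mathfrak W$ have anchor $z$, and suppose $r=\|x-z\|\ge r_1$. Then some primitive $w\in\mathbb Z^q$ satisfies*
$$\|w\|\le Cm/r^2,\qquad\|w-(w\cdot\nu)\nu\|\le C/r.\tag{2}$$
*In particular, every $\mathcal L\in\mathfrak W$ lies within distance $C\sqrt m$ of $\Gamma$.*

### 4.2. Randomly Placed Lattices

Replace $\mathbb Z^q$ by $\Lambda=R(\mathbb Z^q+T)$, where $R$ is a uniform rotation and $T$ is independent and uniform on $[0,1)^q$. Let $N_\cap$ and $N_\cup$ be the numbers of points that belong to all, and to at least one, of the sets in $\mathfrak W$.

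**Theorem 3.** *For any objectives satisfying Assumption 2 with $m$ large,*
$$c\,m^{2q/(q+1)}\le\mathbb E[N_\cap]\le\mathbb E[N_\cup]\le C\,m^{2q/(q+1)}.$$
*The expected number of points not dominated by an $\mathcal N_1$-neighbor is at least $cm^q$.*

Thus the order of the expected size of an LES does not depend on the neighborhood radius or on how an algorithm selects the LES.

### 4.3. The Worst Case

At every point, some unit step changes an objective by at least $cm$. Local efficient sets are much more accurate than one such step.

**Theorem 4.** *Under Assumption 2 with $m$ large, every $\mathcal L\in\mathfrak W$ satisfies*

(a) $e(\mathcal L)\le Cm^{2/3}$;

(b) $|\mathcal L|\le Cm^{\min\{(q+1)/2,\ (q+3)/3\}}$.

**Theorem 5.** *For every $q\ge4$ there is a $\kappa$, and there are problems satisfying Assumption 2 with $m$ arbitrarily large, that have an $\mathcal N_1$-LES $\mathcal L$ with*
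$$e(\mathcal L)\ge cm^{2/3}\qquad\text{and}\qquad|\mathcal L|\ge cm^{(q-2)/3}.$$

For $q\ge8$, Theorem 1 shows that this LES is larger than $\mathcal E$ by a positive power of $m$.

## 5. Concluding Remarks

Under Assumption 2, we have determined the worst-case exponent for the global efficient set and for the smallest LES. We have also determined the exponent for every LES under random placement. For the largest LES in the worst case, the exponent is $3/2$ when $q=2$. For $q\ge4$ we locate it only in $[(q-2)/3,(q+3)/3]$. We do not claim that R-PεRLE reaches the set in Theorem 5. The constants have not been optimized, and we do not treat three or more objectives.

## References

Bárány I (2007) The chance that a convex body is lattice-point free: A relative of Buffon's needle problem. *Random Structures Algorithms* 30:414–426.

Bárány I, Matoušek J (2005) The randomized integer convex hull. *Discrete Comput. Geom.* 33:3–25.

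Beier R, Röglin H, Rösner C, Vöcking B (2023) The smoothed number of Pareto-optimal solutions in bicriteria integer optimization. *Math. Programming* 200:319–355.

Bell DE (1977) A theorem concerning the integer lattice. *Stud. Appl. Math.* 56:187–188.

Brunsch T, Röglin H (2015) Improved smoothed analysis of multiobjective optimization. *J. ACM* 62(1), Article 4.

Cooper K, Hunter SR, Nagaraj K (2018) Bi-objective simulation optimization on integer lattices using the epsilon-constraint method in a retrospective approximation framework. Preprint, June 2018.

De Loera JA, Hemmecke R, Köppe M (2009) Pareto optima of multicriteria integer linear programs. *INFORMS J. Comput.* 21:39–48.

Kannan R, Lovász L (1988) Covering minima and lattice-point-free convex bodies. *Ann. of Math.* 128:577–602.

Ondes BE, Hunter SR (2023) An upper bound on the Hausdorff distance between a Pareto set and its discretization in bi-objective convex quadratic optimization. *Optim. Lett.* 17:45–74.

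Paquete L, Schiavinotto T, Stützle T (2007) On local optima in multiobjective combinatorial optimization problems. *Ann. Oper. Res.* 156:83–97.

Scarf HE (1977) An observation on the structure of production sets with indivisibilities. *Proc. Natl. Acad. Sci. USA* 74:3637–3641.

Zitzler E, Thiele L, Laumanns M, Fonseca CM, Grunert da Fonseca V (2003) Performance assessment of multiobjective optimizers: An analysis and review. *IEEE Trans. Evol. Comput.* 7:117–132.

# Appendices

## A. Proof of Theorem 1

Let $x,y\in\mathcal E$ be congruent modulo 2, labeled so that $g_2(y)\le g_2(x)$. Their midpoint is feasible and is no worse than $x$ in $g_2$. Since $x$ is efficient,
$$g_1(x)\le g_1\big(\tfrac{x+y}2\big)\le\tfrac12\big(g_1(x)+g_1(y)\big)-\tfrac18\|x-y\|^2.$$
Put $F:=4g_1$, whose gradient is $K$-Lipschitz with $K:=4\kappa$. Each parity class $\mathcal S$ of $\mathcal E$ then satisfies
$$\|x-y\|^2\le|F(x)-F(y)|\qquad\text{for all }x,y\in\mathcal S.\tag{3}$$

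**Claim.** Let a finite set $\mathcal S\subset\mathbb Z^q$ satisfy (3) and have affine dimension $k\ge1$. Let $V$ be the linear space parallel to its affine hull, and let $D$ be the determinant of the lattice $V\cap\mathbb Z^q$. Let $\sigma(x)$ be the norm of the projection of $\nabla F(x)$ onto $V$, and put $u:=\max_{\mathcal S}F-\min_{\mathcal S}F$. Then for every $x_0\in\mathcal S$,
$$|\mathcal S|\le\frac{A_k\,u}{\big[D(\sigma(x_0)+\sqrt u)\big]^{\gamma_k}},\qquad\gamma_k:=2^{1-k},\tag{4}$$
where $A_1=2(2+K)$ and $A_k=8[(2+K)(2K+1)]^{\gamma_k}A_{k-1}$.

We use throughout that sublattices of $\mathbb Z^q$ have determinant at least one, and that $\mathcal S$ has diameter at most $\sqrt u$.

*Base case.* For $k=1$, the diameter $\ell$ satisfies $D|\mathcal S|/2\le\ell\le\sqrt u$. The mean value theorem between the two extreme points gives $\sigma(x_0)\ell\le u+K\ell^2$. Hence $(\sigma(x_0)+\sqrt u)\ell\le(2+K)u$, which gives (4).

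*Covering by runs.* Let $k\ge2$ and $\gamma=\gamma_k$. List $\mathcal S$ as $x_1,\dots,x_n$ in increasing order of $F$. Starting at $x_1$, take the shortest run of consecutive points that has affine dimension $k$. Start the next run at the last point of this one, and continue while possible. Finally, add the shortest $k$-dimensional run ending at $x_n$.

These runs cover $\mathcal S$, and their intervals of $F$-values cover almost every real number at most twice. Each run $\mathcal T$ has an endpoint $y$ whose removal leaves a set $\mathcal T'$ of dimension exactly $k-1$.

*One run.* Let $\delta$ be the range of $F$ on $\mathcal T$, and fix $x\in\mathcal T'$. Let $V'$, $D'$ and $\sigma'=\sigma'(x)$ be the quantities belonging to $\mathcal T'$. Write $y-x=v'+h\mathbf n$, where $v'\in V'$, $h>0$, and $\mathbf n\in V$ is a unit normal to $V'$. The lattice generated by $V'\cap\mathbb Z^q$ and $y-x$ has determinant $D'h$, so $D\le D'h$.

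By (3), $\|y-x\|\le\sqrt\delta$, and therefore $|\nabla F(x)\cdot(y-x)|\le(1+K)\delta$. It follows that
$$h|\nabla F(x)\cdot\mathbf n|\le(1+K)\delta+\sigma'\sqrt\delta.$$
Since $\sigma(x)\le\sigma'+|\nabla F(x)\cdot\mathbf n|$ and $h\le\sqrt\delta$,
$$D(\sigma(x)+\sqrt\delta)\le D'\big(2\sigma'\sqrt\delta+(2+K)\delta\big)\le(2+K)\big[D'(\sigma'+\sqrt\delta)\big]^2.$$
The right side of (4) increases with $u$, and $\gamma_{k-1}=2\gamma$. The induction hypothesis therefore gives
$$|\mathcal T|\le2|\mathcal T'|\le\frac{2A_{k-1}(2+K)^\gamma}{D^\gamma}\cdot\frac{\delta}{(\sigma(x)+\sqrt\delta)^\gamma}.$$

*Summing over runs.* It remains to show that
$$\sum_{\mathcal T}\frac{\delta}{(\sigma(x)+\sqrt\delta)^\gamma}\le\frac{4(2K+1)^\gamma u}{(\sigma(x_0)+\sqrt u)^\gamma}.\tag{5}$$
If $\sigma(x_0)\ge2K\sqrt u$, then $\sigma(x)\ge\sigma(x_0)/2\ge(\sigma(x_0)+\sqrt u)/3$ on $\mathcal S$. In this case (5) follows from $\sum\delta\le2u$.

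Otherwise, convexity and (3) give
$$F(x)-F(x_1)\le\sigma(x)\|x-x_1\|\le\sigma(x)\sqrt{F(x)-F(x_1)}.$$
Hence $(\sigma(x)+\sqrt\delta)^2\ge\max_{\mathcal T}F-F(x_1)$. The left side of (5) is then at most $2\int_0^ut^{-\gamma/2}\,dt\le4u^{1-\gamma/2}$. Since $\sigma(x_0)+\sqrt u\le(2K+1)\sqrt u$, this proves (5) and the claim.

Because $\sum_{k\ge2}\gamma_k\le1$, we have $A_k\le81\cdot8^k\kappa^3$. Each of the $2^q$ parity classes is finite by (3) and has $u\le4U$. Thus each has at most $324\cdot8^q\kappa^3(1+U)^{1-2^{-q}}$ points.

Under Assumption 2, a lattice minimizer $x^*$ of $g_2$ lies within distance $C$ of $z_2$. Every efficient $x$ satisfies $g_1(x)\le g_1(x^*)\le g_1(z_1)+Cm^2$, so we may take $U=Cm^2$. ∎

## B. Proof of Theorem 2

For an integer $n\ge1$, let $p_i:=(8n)^{2^{q-i}}/2$. Then $p_i=2p_{i+1}^2$ and $\sum_{j>i}p_j^2\le p_i$. Define
$$\mathcal P:=\Big\{x\in\mathbb Z^q:\ 0\le x_i\le p_i/2\ \text{ and }\ \sum_{j>i}x_j^2\le2x_i\ \text{ for all }i\Big\}.$$
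Each $x\in\mathcal P$ also satisfies $\sum_{j>i}(p_j-x_j)^2\le p_i\le2(p_i-x_i)$.

Let a lattice point $x'\ne x$ first differ from $x\in\mathcal P$ in coordinate $i$. If $x_i'>x_i$, then
$$\|x'\|^2-\|x\|^2\ge2x_i+1-\sum_{j>i}x_j^2>0.$$
If $x_i'<x_i$, the same computation gives $\|p-x'\|>\|p-x\|$. Hence no other lattice point weakly dominates $x$.

Let $\mathcal L\in\mathfrak W$. By (W2), no neighbor improves on a minimizer of $g_1$ over $\mathcal L$, so that minimizer is $0$. Each point of $\mathcal P$ is joined to $0$ within $\mathcal P$ by repeatedly decreasing its last nonzero coordinate by one. Applying (W2) along this path, starting from $0$, gives $\mathcal P\subseteq\mathcal L$.

Finally, $\mathcal P$ contains the lattice points of $\prod_i[p_i/4,p_i/2]$. Hence $|\mathcal P|\ge8^{-q}(2p_1)^{2-2^{1-q}}$, and $2p_1\ge m$. ∎

## C. Proofs of Lemmas 1–3

*Proof of Lemma 1.* The gradient identities restate $\nabla\Phi_\lambda(z)=0$. They imply $\|\xi\|=\|\nabla g_1(z)\|+\|\nabla g_2(z)\|$, which is at least $m$ by (1). Also $\|z-z_1\|\le\|\nabla\Phi_\lambda(z_1)\|\le\lambda\kappa m$, and likewise $\|z-z_2\|\le(1-\lambda)\kappa m$. Thus $\|\xi\|\le\kappa^2m$. The length bound follows from
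$$\|z(\lambda)-z(\lambda')\|\le\|\nabla\Phi_{\lambda'}(z(\lambda))\|=|\lambda-\lambda'|\,\|\xi\|.$$

For (b), let $\Delta_k(\lambda):=g_k(x)-g_k(z(\lambda))$, and take the smallest $\lambda$ with $\Delta_1=\Delta_2$. If there is none, take $\lambda=1$ when $\Delta_1>\Delta_2$ throughout, and $\lambda=0$ otherwise. In each case $\min_k\Delta_k=(1-\lambda)\Delta_1+\lambda\Delta_2$, and (1) applies. ∎

*Proof of Lemma 2.* Let $\Psi$ be $\kappa$-regular. If no unit step from $x$ decreases $\Psi$, then $|\partial_i\Psi(x)|\le\kappa/2$ for all $i$. By (1),
$$\|x-\arg\min\Psi\|\le b.\tag{6}$$
Let $z=z(\lambda)$. By (W2), a minimizer of $\Phi_\lambda$ over $\mathcal L$ is such a point for $\Psi=\Phi_\lambda$. This proves (a).

For (b), take a lattice path $x=y_0,\dots,y_J=y$ with unit steps $s_j=y_{j+1}-y_j$ and $J\le\sqrt q\,\|x-y\|$. Put $x_0=x$, and choose $x_{j+1}\in\mathcal L$ weakly dominating $x_j+s_j$.

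By (1), the function $\psi:=(\Phi_\lambda-\Phi_\lambda(z))^{1/2}$ is $\sqrt{\kappa/2}$-Lipschitz. Therefore $\psi(x_{j+1})\le\psi(x_j+s_j)\le\psi(x_j)+\sqrt{\kappa/2}$. It follows that $\|x_j-z\|\le\sqrt\kappa(\|x-z\|+j)$, and so $\|x_j-y_j\|\le2\sqrt\kappa(\|x-z\|+J)$. For both $k$,
$$g_k(x_{j+1})-g_k(y_{j+1})\le g_k(x_j+s_j)-g_k(y_j+s_j)\le g_k(x_j)-g_k(y_j)+\kappa\|x_j-y_j\|.$$
Summing over $j$ proves (b). Part (c) follows from (a) and (b). ∎

*Proof of Lemma 3.* We use the flatness theorem (see Kannan and Lovász 1988). It states that if a convex body $\mathcal Q\subset\mathbb R^q$ contains no lattice point, then $\max_{y,y'\in\mathcal Q}w\cdot(y-y')\le C$ for some nonzero $w\in\mathbb Z^q$, with $C$ depending only on $q$.

By Lemmas 1(a) and 2(c), each $y\in\mathbb Z^q$ yields an $x'\in\mathcal L$ with
$$g_k(x')\le g_k(z)+\kappa^2m\,|\nu\cdot(y-z)|+C(1+\|y-z\|^2),\qquad k=1,2.$$
For small $c$ and large $r_1$, the right side is less than $g_k(z)+r^2/2\le g_k(x)$ whenever $y$ lies in
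$$\mathcal Q:=\{y:\ \|y-z\|\le cr,\ \ |\nu\cdot(y-z)|\le cr^2/m\}.$$
By (W1), $\mathcal Q$ contains no lattice point. For large $r_1$ this forces $r\le m$, since otherwise $\mathcal Q$ is a ball of radius $cr$. Thus $\mathcal Q$ contains a ball of radius $cr^2/m$ and a $(q-1)$-dimensional disc of radius $cr$ orthogonal to $\nu$. Flatness gives (2), and we may divide $w$ by the greatest common divisor of its entries. The last assertion follows from $\|w\|\ge1$. ∎

## D. Proof of Theorem 3

The lemmas apply to $\Lambda$ after a rigid motion. For a fixed unit vector $\nu$, a fixed $v\ne0$ and $t>0$, the standard estimates for spherical caps and bands are
$$\mathbb P\{\|Rv-(Rv\cdot\nu)\nu\|\le t\}\le C(t/\|v\|)^{q-1},\qquad\mathbb P\{|Rv\cdot\nu|\le t\}\le Ct/\|v\|.$$

*Upper bound.* Fix $x\in\mathbb R^q$ at distance $r\ge r_1$ from its anchor. The event that (2) holds for some nonzero $w\in R\mathbb Z^q$ depends only on $R$. Its probability is at most
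$$\sum_{v\in\mathbb Z^q,\ 0<\|v\|\le Cm/r^2}C(r\|v\|)^{1-q}\le Cm/r^{q+1}.$$
Averaging over $T$ turns a sum over $\Lambda$ into an integral. Since $r\ge d(x,\Gamma)$, Lemma 3 gives
$$\mathbb E[N_\cup]\le C\int_{\mathbb R^q}\min\{1,\ m\,d(x,\Gamma)^{-q-1}\}\,dx.$$
The points within distance $t$ of $\Gamma$ have volume at most $C(mt^{q-1}+t^q)$. Summing over the shells with radii $2^jm^{1/(q+1)}$, $j\ge0$, bounds the integral by $Cm^{2q/(q+1)}$.

*Lower bound.* Let $r:=c_0m^{1/(q+1)}$ for a small constant $c_0$. Choose at least $cm/r$ points of $\Gamma$ whose projections onto the line through $z_1$ and $z_2$ are $3r$ apart and lie in the middle third of $[z_1,z_2]$. At each chosen $z=z(\lambda)$, we have $\nabla g_1(z)=\sigma_1\nu$ and $\nabla g_2(z)=-\sigma_2\nu$ with $\sigma_1,\sigma_2\ge m/3$.

Suppose $\|x-z\|\le r$ and $x+v$ weakly dominates $x$. Comparing $\Phi_\lambda$ at the two points gives $\|v\|\le2\sqrt\kappa\,r$. Expanding each objective at $z$ gives $\sigma_1\nu\cdot v\le\kappa r^2/2$ and $-\sigma_2\nu\cdot v\le\kappa r^2/2$. Hence $|\nu\cdot v|\le2\kappa r^2/m$.

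The probability that some nonzero $v\in R\mathbb Z^q$ satisfies both bounds is at most
$$\sum_{v\in\mathbb Z^q,\ 0<\|v\|\le2\sqrt\kappa r}\frac{Cr^2}{m\|v\|}\le\frac{Cr^{q+1}}m\le\frac12$$
when $c_0$ is small. Outside this event, no lattice point within distance $r$ of $z$ is weakly dominated by another lattice point.

Every $\mathcal L\in\mathfrak W$ has a member within distance $b\le r/4$ of $z$. A coordinatewise monotone path joins that member to any lattice point within distance $r/4$ of $z$, and it stays within distance $r$ of $z$. By (W2), all these points belong to $\mathcal L$, and there are at least $cr^q$ of them. Summing over the chosen points gives $\mathbb E[N_\cap]\ge cmr^{q-1}$, as required.

*Locally efficient points.* Fix one chosen $z$. With probability at least $1/2$, every coordinate of $R^{-1}\nu$ has absolute value at least $c$. On a ball of radius $cm$ about $z$, the derivatives of $g_1$ and $g_2$ along each lattice axis then have opposite signs. By convexity, every unit step from a lattice point of this ball strictly worsens an objective. The ball contains at least $cm^q$ lattice points. ∎

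## E. Proof of Theorem 4

*Proof of Part (a).* Let $y\in\mathcal E$ have anchor $z=z(\lambda)$, and put $r=\|y-z\|$. Let $r_2\ge1$ be a large constant, fixed below. If $r\le r_2m^{1/3}$, Lemma 2(c) suffices. Otherwise set $\epsilon:=m/r\le m^{2/3}$. We show that $e_{\mathcal L}(y)\le C\epsilon$. The constants in the following steps do not depend on $r_2$.

*Step 1: Reduction to lattice hyperplanes.* Suppose $\lambda\in\{0,1\}$. Then one gradient vanishes at $z$. Round each coordinate of $z$ in a direction of nonincrease for the other gradient. The resulting lattice point has objective values at most $g_k(z)+\kappa q/2$, so it strictly dominates $y$, a contradiction.

Lemma 1(b) therefore gives $g_k(y)-g_k(z)=\rho$ for both $k$, with $r^2/2\le\rho\le\kappa r^2/2$. Define
$$F(x):=\max_k\{g_k(x)-g_k(y)\}\ \ge\ \Phi_\lambda(x)-\Phi_\lambda(y)\ \ge\ -\rho+\tfrac12\|x-z\|^2.$$
This function is strongly convex, has minimum $F(z)=-\rho$, and is nonnegative on $\mathbb Z^q$. Moreover, $F(x)\le0$ implies $\|x-z\|\le\sqrt\kappa\,r$.

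Take $w$ from Lemma 3 applied to $\mathcal E$. Then $1\le\|w\|\le C\epsilon/r\le Cr$. For a unit vector $s\perp w$, (2) gives $|\nu\cdot s|\le C/(r\|w\|)$. Hence, within distance $Cr$ of $z$,
$$|\nabla g_k\cdot s|\le\frac{Cm}{r\|w\|}+Cr\le\frac{C\epsilon}{\|w\|}.$$
Let $\mathbf e_i$ denote the coordinate vectors. For a fixed $i$ with $w_i\ne0$, the integer vectors $w_i\mathbf e_l-w_l\mathbf e_i$ span $w^\perp$ and have length at most $\|w\|$. Since $w$ is primitive, we obtain the following rounding property.

> (R) If $w\cdot p\in\mathbb Z$ and $\|p-z\|\le2\sqrt\kappa\,r$, then some $y'\in\mathbb Z^q$ satisfies $\|y'-p\|\le q\|w\|$ and $F(y')\le F(p)+C_1\epsilon$.

Choose the sign of $w$ so that $w\cdot y\le w\cdot z$. Put $j_0:=\lfloor w\cdot z\rfloor$ and $h_0:=w\cdot z-j_0$. Let $p(h)$ minimize $F$ on the hyperplane $w\cdot x=j_0+h$, and let $f(h):=F(p(h))$. The path $p$ is continuous, $p(h_0)=z$, and $f$ is convex.

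Since $F\le0$ on the segment $[y,z]$, we have $f(0)\le0$. By (R), $f\ge-C_1\epsilon$ at every integer. Also $\epsilon/\rho\le2r_2^{-3}$, so $f(h_0)<-C_1\epsilon$ when $r_2$ is large. Hence $0<h_0<1$, and by convexity
$$f(h)\ge-C_1\epsilon\qquad\text{for }h\notin(0,1).\tag{7}$$

*Step 2: Near the path, dominance preserves the hyperplane.* Let $B:=\sqrt\kappa(b+1)+1$ and $0<h\le h_0$. Suppose $u,v\in\mathbb Z^q$, $\|u-p(h)\|\le B$, and $u+v$ weakly dominates $u$. Comparing $\Phi_\lambda$ at these points gives $\|v\|\le Cr$. Therefore
$$g_k(p(h)+v)-g_k(p(h))\le g_k(u+v)-g_k(u)+\kappa B\|v\|\le C_2\epsilon.$$
Set $\theta:=(C_1+C_2+1)\epsilon/\rho$, and fix $r_2$ large enough that $\theta\le1/2$. For $h\in[\theta h_0,h_0]$, convexity gives $f(h)\le-\theta\rho$, so
$$f(h+w\cdot v)\le f(h)+C_2\epsilon<-C_1\epsilon.$$
By (7), $h+w\cdot v\in(0,1)$. Since $h\in(0,1)$, it follows that $w\cdot v=0$.

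*Step 3: The set $\mathcal L$ follows the path.* Let $h\in[\theta h_0,h_0]$. By the first-order condition, $p(h)$ minimizes over $\mathbb R^q$ a $\kappa$-regular function $\Psi(x)=\Phi_{\lambda'}(x)-\mu\,w\cdot x$, for some $\lambda'\in[0,1]$ and $\mu\in\mathbb R$.

Suppose $d(p(h),\mathcal L)\le b+1$. By (1), a minimizer $x_0$ of $\Psi$ over $\mathcal L$ is within distance $B-1$ of $p(h)$. Each neighbor $u$ of $x_0$ is weakly dominated by some $x'\in\mathcal L$, and Step 2 gives $w\cdot x'=w\cdot u$. Thus $\Psi(x_0)\le\Psi(x')\le\Psi(u)$, and (6) yields $d(p(h),\mathcal L)\le b$.

The continuous function $h\mapsto d(p(h),\mathcal L)$ therefore takes no value in $(b,b+1]$ on $[\theta h_0,h_0]$. It is at most $b$ at $h_0$ by Lemma 2(a). Hence some $x\in\mathcal L$ lies within distance $b$ of $p_1:=p(\theta h_0)$.

*Step 4: Conclusion.* Define $p_0$ by $p_1=(1-\theta)p_0+\theta z$. Then $w\cdot p_0=j_0$ and $\|p_0-z\|\le2\sqrt\kappa\,r$. Smoothness gives
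$$(1-\theta)\big(g_k(p_0)-g_k(y)\big)\le g_k(p_1)-g_k(y)+\theta\rho+\tfrac\kappa2\theta\|p_0-z\|^2\le C\epsilon.$$
By (R), some lattice point $y'$ has $F(y')\le C\epsilon$ and
$$\|x-y'\|\le b+C\theta r+q\|w\|\le C\epsilon/r\le Cr.$$
Since $\|x-z\|\le Cr$, Lemma 2(b) gives $e_{\mathcal L}(y')\le C\epsilon$. Thus $e_{\mathcal L}(y)\le e_{\mathcal L}(y')+F(y')\le C\epsilon$.

*Proof of Part (b).* Lemma 3 gives $|\mathcal L|\le Cm^{(q+1)/2}$. It also shows that each objective varies by at most $Cm^2$ on $\mathcal L$.

Tile the objective plane with half-open squares of side $\delta:=m^{2/3}$. By (W1), $g(\mathcal L)$ meets at most one square on each diagonal of slope one. It therefore meets at most $Cm^{4/3}$ squares.

Let $x,x'\in\mathcal L$ have equal parity and images in the same square. Their midpoint is a lattice point with objective values at most $g_k(x)+\delta/2-\|x-x'\|^2/8$, and it is weakly dominated by a point of $\mathcal E$. Part (a) and (W1) then force $\|x-x'\|^2\le C\delta$. Consequently, $|\nabla g_k(x)\cdot(x'-x)|\le C\delta$ for both $k$.

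By (1), some partial derivative satisfies $|\partial_ig_k(x)|\ge m/(2\sqrt q)$. For fixed $x$ and large $m$, the point $x'$ is therefore determined by its other $q-1$ coordinates. Each square thus accounts for at most $C\delta^{(q-1)/2}$ points, and $|\mathcal L|\le Cm^{4/3+(q-1)/3}$. ∎

## F. Proof of Theorem 5

We build a region of good points that is surrounded by dominated points. We then place many suboptimal points inside it, all of whose neighbors are dominated from outside.

*Step 1: A planar function.* Let $\eta=1/100$, and let $c_0,c_1,c_2,c_3$ be $(0,0),(1,0),(0,1),(1,1)$. Consider the affine functions of $(\alpha,\beta)$
$$\ell_0=-\alpha-\beta-\eta,\quad\ell_1=\alpha-1-9\beta,\quad\ell_2=\beta-1-9\alpha,\quad\ell_3=\alpha+\beta-2.$$
Within sup-distance $3\eta$ of $c_i$, the largest of these is $\ell_i$. Convolve $\max_i\ell_i$ with a smooth even probability density supported in $[-\eta,\eta]^2$, and add $\alpha(\alpha-1)+\beta(\beta-1)$. The resulting function $A$ is strongly convex with bounded Hessian.

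For $\|p\|_\infty\le2\eta$ and $i=1,2,3$,
$$A(c_i+p)-A(p)=\eta+d_i\cdot p,\qquad d_1=(4,-8),\quad d_2=(-8,4),\quad d_3=(4,4).$$
The convex hull of the $d_i$ contains $(\pm4,0)$ and $(0,\pm4)$. Hence
$$\min_{i=1,2,3}A(c_i+p)-A(p)\le\eta-4\|p\|_\infty\qquad\text{for }\|p\|_\infty\le2\eta.\tag{8}$$

We have $A(c_i)=0$ for $i=1,2,3$. At an integer point other than $c_0,\dots,c_3$, the quadratic term is at least $2$ and $\max_i\ell_i\ge-\eta$, so $A>0$ by Jensen's inequality. Further, $A$ is locally Lipschitz, bounded below, and positive outside a bounded set. There is therefore an integer $N\ge1$ such that
$$A(v+p)\ge-N\|p\|_\infty\qquad\text{whenever }v\in\mathbb Z^2\text{ and }\|v+p\|_\infty>\eta.\tag{9}$$

*Step 2: The objectives.* Let $n\ge200$ be an integer and $M:=Nn^3$. For $x\in\mathbb R^q$, define
$$\beta=\frac{x_1+\dots+x_q}n,\qquad\alpha=\frac{x_2+\beta}n,\qquad\tau=x_1+\alpha,\qquad y=(x_4,\dots,x_q),$$
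$$g_1=n^2A(\alpha,\beta)+\|y\|^2+(\tau-M)^2,\qquad g_2=n^2A(\alpha,\beta)+\|y\|^2+(\tau+M)^2.$$
The linear map $x\mapsto(\tau,n\alpha,n\beta,y)$ and its inverse have norms bounded in terms of $q$. After the objectives are multiplied by a constant, Assumption 2 holds with $\kappa$ depending only on $q$ and with $m=2\sqrt2M$. In these coordinates, $x\in\mathbb Z^q$ exactly when
$$\tau\in n^{-2}\mathbb Z,\qquad(\alpha,\beta)\in(\tau,n\tau)+\mathbb Z^2,\qquad y\in\mathbb Z^{q-3}.$$
Every unit step changes $\beta$ by $\pm1/n$ and $\alpha$ by at most $2/n$.

*Step 3: The set.* At least $cn^{q-4}$ integer vectors $y$ satisfy $\eta n^2-n\le\|y\|^2<\eta n^2$. To see this, choose all but one coordinate with squared norm at most $\eta n^2/2$. The last coordinate can then be chosen, because consecutive squares in the relevant range differ by less than $n$. Hence some integer $s\in[\eta n^2-n,\eta n^2)$ equals $\|y\|^2$ for at least $cn^{q-5}$ vectors. Put
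$$\mathcal I:=\{x\in\mathbb Z^q:\|(\alpha,\beta)\|_\infty\le\eta\},\qquad\mathcal S:=\{x\in\mathbb Z^q:\alpha=\beta=0,\ |\tau|\le M/2,\ \|y\|^2=s\}.$$
On $\mathcal S$, the coordinate $\tau$ ranges over the integers in $[-M/2,M/2]$, so $|\mathcal S|\ge cn^{q-2}$.

Let $\mathcal L$ consist of the points of $\mathcal Y:=(\mathbb Z^q\setminus\mathcal I)\cup\mathcal S$ that are not dominated within $\mathcal Y$. By coercivity, every point of $\mathcal Y\setminus\mathcal L$ is dominated by a member of $\mathcal L$.

*Step 4: Size and error.* Fix an integer $\tau_0$ with $|\tau_0|\le M/2$. Let a lattice point $x'\notin\mathcal I$ have $\tau=\tau_0+t$. By (9) with $p=(t,nt)$, we have $n^2A\ge-M|t|$ at $x'$. For one of the two signs,
$$(\tau\mp M)^2\ge(\tau_0\mp M)^2+M|t|.$$
The corresponding objective at $x'$ is thus at least $(\tau_0\mp M)^2$. At a point of $\mathcal S$ with $\tau=\tau_0$, that objective equals $(\tau_0\mp M)^2-\eta n^2+s$, which is smaller. Points of $\mathcal S$ do not dominate one another, so $\mathcal S\subseteq\mathcal L$.

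Both objectives equal $M^2-\eta n^2$ at the origin. The same computation with $\tau_0=0$ therefore gives $e(\mathcal L)\ge e_{\mathcal L}(0)\ge s\ge cn^2$.

*Step 5: The set $\mathcal L$ is an $\mathcal N_1$-LES.* Let $x$ be a lattice point with $p=(\alpha,\beta)$ and $\|p\|_\infty\le2\eta$. Keep $\tau$, replace $y$ by $0$, and replace $p$ by the minimizing $c_i+p$ in (8). This produces a lattice point $x^+\notin\mathcal I$ with
$$g_k(x^+)-g_k(x)\le n^2(\eta-4\|p\|_\infty)-\|y\|^2,\qquad k=1,2.\tag{10}$$

If $x\notin\mathcal I$ has a neighbor in $\mathcal I$, then $\eta<\|p\|_\infty\le2\eta$, and the right side of (10) is negative. Such a point is not in $\mathcal L$. Hence all neighbors of $\mathcal L\setminus\mathcal S$ lie in $\mathcal Y$.

If $x$ is a neighbor of a point of $\mathcal S$, then $1/n\le\|p\|_\infty\le2\eta$ and $\|y\|^2\ge s-2\sqrt s\ge\eta n^2-2n$. The right side of (10) is then at most $-2n$, so $x$ is dominated by a point of $\mathcal Y$.

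Every neighbor of $\mathcal L$ is therefore a member of $\mathcal L$ or is dominated by one. Since $m$ is a constant multiple of $n^3$, the theorem follows. ∎
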